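# Smallest Samples for Empirical Programs of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many individuals are needed to satisfy a consistent empirical program in the sense of Ng and Subrahmanian. Fix $t\ge2$. Consider programs with $k$ unary predicates and no constants, whose empirical clauses mention at most $t$ predicates each and use fractions with denominators at most $k$. We prove that in the worst case the smallest model has
$$\big(\Theta(k^{t/2})\big)^{\binom kt}$$
individuals. The lower bound holds for programs of polynomial length in which every probability is $1/2$. For $t\ge3$ it holds with an empty context. For $t=2,3$ it holds, with a suitable context, when the empirical clauses say only that the predicates are $t$-wise independent fair coins. It follows that the same expression gives the size of the largest indecomposable binary orthogonal array with $k$ columns and strength $t=2$ or $3$.

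## 1 Introduction

Since the late 1980s, several logics have been proposed in which a probability is a proportion of a population. Such logics have been studied by Bacchus [4], by Ng and Subrahmanian [8], and by Peñaloza and Potyka [9]. An *empirical program* of [8] consists of a classical monadic theory, called the context, together with bounds on conditional proportions. Its models are finite samples of individuals.

Ng and Subrahmanian observed that the individuals named in a program may be too few to exhibit its proportions. They therefore admit all finite domains, and test consistency with an integer program whose unknowns count individuals. The aim of this paper is to determine how far the size of these domains can be restricted without losing consistency. We fix a bound $t\ge2$ on the number of predicates in an empirical clause, let the number $k$ of predicates grow, and write $M=\binom kt$.

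Our first contribution is an upper bound. If all probabilities have denominators at most $k$, a consistent program without constants has a model of size at most $k^{tM/2}2^{O(M)}$, whatever its context. Allowing $s\ge1$ constants multiplies the bound by $s$.

Our second and main contribution is a matching lower bound of $k^{tM/2}2^{-O(M)}$, using only the probability $1/2$. For $t=2$, the empirical clauses merely say that the predicates are pairwise independent fair coins. By themselves, these clauses have a model of size at most $2k$. A consistent context of polynomial length can raise this to $(\Omega(k))^{k(k-1)/2}$. This result and its counterpart for $t=3$ also determine the size of the largest indecomposable binary orthogonal arrays of strength two and three, up to the constant in the base.

Our third contribution shows that for $t\ge3$ the same lower bound holds with an empty context, again using only the probability $1/2$.

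## 2 Empirical Programs and Their Samples

We recall the framework of [8]. The language has $k$ unary predicates, possibly some constants, and no function symbols.

**Definition 1** A *context* is a finite set of clauses, each either ground or of the form $L_0(X)\leftarrow L_1(X)\wedge\dots\wedge L_n(X)$, where the $L_i$ are predicates or negated predicates. An *empirical clause* has the form
$$[c_1,c_2]\ F(X)\leftarrow G(X),$$
where $F,G$ are Boolean combinations of predicates and $[c_1,c_2]\subseteq[0,1]$ differs from $[0,0]$ and $[1,1]$. An empty body is read as true. An *empirical program* $\langle C,E\rangle$ consists of a context $C$ and a finite set $E$ of empirical clauses. □

**Definition 2** An interpretation has a finite nonempty domain and maps distinct constants to distinct individuals. It satisfies the empirical clause above if no individual has $G$, or if the proportion having $F$ among those having $G$ lies in $[c_1,c_2]$. A *model* of $\langle C,E\rangle$ satisfies $C$ classically and satisfies every clause of $E$. Its *size* is the cardinality of its domain. □

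The *type* of an individual is the vector $x\in\{-1,1\}^k$ with $x_A=1$ iff the individual has the predicate $A$. A *measure* $v$ is a nonnegative function on types. We write
$$|v|=\sum_xv(x),\qquad \langle v,g\rangle=\sum_xv(x)g(x),\qquad x^S=\prod_{A\in S}x_A .$$
An interpretation gives an integer measure, which counts its individuals by type. As in [8, Theorem 1], it satisfies an empirical clause iff
$$c_1\langle v,1_G\rangle\le\langle v,1_{F\wedge G}\rangle\le c_2\langle v,1_G\rangle. \tag{1}$$

**Definition 3** A program has *width* $t$ if each empirical clause mentions at most $t$ distinct predicates. The context is not restricted. It has *precision* $q$ if all endpoints are fractions with denominators at most $q$. Let $size(k,t,q)$ be the least number $n$ such that every consistent program with $k$ predicates, no constants, width $t$ and precision $q$ has a model of size at most $n$. □

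**Example 1** Let $E$ consist of the following clauses, for all distinct predicates $A,A'$:
$$[\tfrac12,\tfrac12]\ A(X)\leftarrow\qquad\qquad[\tfrac12,\tfrac12]\ A(X)\leftarrow A'(X).$$
This set has width 2 and precision 2. To obtain a model, choose $r$ with $k<2^r\le2k$, take the domain $\mathbb F_2^r$, and interpret the predicates by distinct nonzero linear forms. □

Throughout, $t\ge2$ is fixed, $k$ is sufficiently large, and $M=\binom kt$. Logarithms have base 2, and implied constants depend only on $t$.

## 3 Small Models of Consistent Programs

A direct application of Cramer's rule to (1) loses a factor of about $q^M$. The following lemma avoids this loss for $q\le k$. It uses the fact that each constraint contains at most one monomial of degree $t$.

**Lemma 1** Let $E$ have width $t$ and precision $q$, and let $T$ be a set of types. Consider the cone of measures supported on $T$ that satisfy (1) for all clauses of $E$. Every extreme ray of this cone contains a nonzero integer measure of mass at most $k^{tM/2}2^{O(M+qk^{t-1})}$.

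*Proof.* Put $N=\sum_{j\le t}\binom kj$ and $N'=N-M=O(k^{t-1})$. An endpoint $a/a'$ gives a constraint on the sign of $\langle v,g\rangle$, where $g=a'1_{F\wedge G}-a1_G$. The function $g$ depends on at most $t$ predicates and takes integer values in $[-q,q]$. In the variables $y_A=(1+x_A)/2$ we can therefore write
$$g=c\prod_{A\in S}y_A+\ell,$$
where $|S|=t$, $\deg\ell<t$, and $c$ is an integer with $|c|\le2^tq$. If $c\ne0$, divide $g$ by $c$.

Suppose that the ray has a support of size $d+1$. On this support it is determined by $d$ linearly independent tight constraints. These are polynomials of degree at most $t$, so $d\le N$. After the division, their matrix is $\Phi+R$, where:

- $\Phi$ has entries in $\{0,1\}$;
- $R$ has rank at most $N'$ and entries of absolute value at most $q+1$;
- $\Lambda R$ is integral, where $\Lambda=\operatorname{lcm}(1,\dots,2^tq)=2^{O(q)}$ by Chebyshev's estimate.

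The vector of signed $d\times d$ minors spans the kernel. Expand each minor by linearity in the rows. Terms that take more than $N'$ rows from $R$ vanish. Hence multiplying a minor by $\Lambda^{N'}$ gives an integer. By Hadamard's inequality, each minor has absolute value at most $2^d(q+1)^{N'}d^{d/2}$. The ray thus contains a nonzero integer measure of mass at most
$$(N+1)\,2^N\big((q+1)\Lambda\big)^{N'}N^{N/2}.$$
The claim follows since $N\le k^t$ and $N=M+O(k^{t-1})$. □

**Theorem 1** A consistent program with $k$ predicates, $s$ constants, width $t$ and precision $q$ has a model of size at most $\max\{1,s\}\cdot k^{tM/2}2^{O(M+qk^{t-1})}$.

*Proof.* Take any model, and let $T$ be the set of types that occur in it. Its measure is a nonnegative combination of extreme rays of the cone in Lemma 1. For each constant, choose a ray that is positive at the type of that constant. Take the sample given by Lemma 1 for this ray, and interpret the constant by an individual of its original type. If there are no constants, take one arbitrary ray.

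The disjoint union of these samples satisfies (1). It satisfies the non-ground clauses because its types lie in $T$, and the ground clauses because the constants keep their types. □

## 4 Programs That Require Large Samples

### 4.1 Outline of the Construction

We construct polynomials $e_1,\dots,e_D$ of degree $t$ and types $x_0,\dots,x_D$, with $D$ close to $M$. On these types, the equations $\langle v,e_j\rangle=0$ form a triangular system. They force the mass to grow at each step, by a factor whose geometric mean has order $k^{t/2}$. The equations will be consequences of clauses asserting independence.

The types $x_i$ alone do not satisfy these clauses. We therefore add types on which every $e_j$ vanishes. The added types restore independence without affecting the triangular system.

### 4.2 Blocks and Placements

Let $b=2^m$ satisfy $\sqrt k/2<b\le\sqrt k$. Form $\lfloor k/b\rfloor$ disjoint *blocks* of $b$ predicates, and index each block by $\{0,1\}^m$. Until Section 4.5, types assign values only to the predicates in blocks.

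Put $h=\lfloor\sqrt{k/b}\rfloor-1$. Arrange $h^2$ blocks on the *board* $\{0,\dots,h-1\}^2$. At least $2h+1$ blocks remain, and we call them *spare*. The board contains all but an $O(1/h)$ fraction of the $k$ predicates.

**Definition 4** Let $\sigma$ be a power of two.

1) A *square* of side $\sigma$ is a subset $I\times J$ of the board, where $I$ and $J$ are integer intervals of the form $[a\sigma,(a+1)\sigma)$ with $a$ an integer. We identify a square with the set of predicates in its blocks.

2) A *placement* is a list $\Pi=(I_1\times J_1,\dots,I_t\times J_t)$ of squares of equal side, with $I_1<\dots<I_t$ and with $J_1,\dots,J_t$ distinct. A *transversal* of $\Pi$ consists of one predicate from each square.

3) A placement is *maximal* if its squares do not lie, one each, in the squares of a placement of twice the side.

4) The *rotation* of $\Pi$ is $\rho\Pi=(I_1\times J_2,\dots,I_{t-1}\times J_t,I_t\times J_1)$. □

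Maximality depends only on the sets $\{I_r\}$ and $\{J_r\}$, so rotation preserves it. The maximal placements thus fall into orbits of size $t$. Note also that the squares of a maximal placement cannot lie, one each, in those of any larger placement.

**Lemma 2** Let $P_\sigma$ be the total number of transversals of maximal placements of side $\sigma$. Then
$$P_\sigma=O(M\sigma/h),\qquad \sum_{\sigma\ge h/\log k}P_\sigma\ge M-O(M/\log k).$$

*Proof.* A set of $t$ predicates is a transversal of at most one placement of side $\sigma$. It is a transversal of none only if one of its members lies outside all squares of side $\sigma$, or two members share a row interval or column interval of length $\sigma$. This happens for $O(M\sigma/h)$ sets.

Applying this estimate to $2\sigma$ gives the first claim. For the second, apply it to the least power of two that is at least $h/\log k$, and note that any placement can be enlarged until it is maximal. □

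For bit strings $\alpha,u$ of equal length, let $\chi_\alpha(u)=(-1)^{\alpha\cdot u}$. We regard strings also as sets, so $|\alpha|$ is the number of ones. If a set $Q$ of predicates is indexed by all strings of some length, put
$$\hat x(Q,\alpha)=\frac1{|Q|}\sum_{u\in Q}x_u\chi_\alpha(u).$$
Let $\omega_\alpha(u)$ be $1$ if $u\cap\alpha=\emptyset$, and $-1$ otherwise. Then
$$\omega_\alpha=-1+2^{1-|\alpha|}\sum_{\beta\subseteq\alpha}\chi_\beta. \tag{2}$$

We index a square $Q$ of side $\sigma$ by strings of length $m+2\log\sigma$. The first $m$ bits give the position within a block, and the others identify the block within $Q$. Accordingly we write a frequency as $\alpha=(\gamma,\delta)$, and call $\gamma$ its *inner part*. We have
$$\hat x(Q,(\gamma,\delta))=\sigma^{-2}\sum_{\text{blocks }B\subseteq Q}\chi_\delta(B)\,\hat x(B,\gamma). \tag{3}$$
For fixed $\gamma$, this is an invertible transformation of the forms $\hat x(B,\gamma)$.

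### 4.3 A Chain of Types

Let $\Gamma$ be the set of tuples $(\gamma_1,\dots,\gamma_t)$ of $m$-bit strings such that each $|\gamma_r|\ge3$ and the $\gamma_r$ are not all equal. It contains all but an $O(m^2/b)$ fraction of the tuples.

A *cell* consists of sets $Q_1,\dots,Q_t$ and frequencies $\alpha=(\alpha_1,\dots,\alpha_t)$ whose inner parts form a tuple in $\Gamma$. The sets are either the squares of a placement or $t$ distinct spare blocks. The *polynomial* of the cell is $\prod_r\hat x(Q_r,\alpha_r)$, and its *weight* is $\sum_r|\alpha_r|$.

**Algorithm 1** The output is a list of cells and a list of types.

1. List the orbits of maximal placements of side at least $h/\log k$, in order of nonincreasing side.
2. In each orbit, fix a placement $\Pi$. Run through the allowed frequency tuples $\alpha$ in decreasing lexicographic order. For each $\alpha$, list the cells $(\Pi,\alpha),(\rho\Pi,\alpha),\dots,(\rho^{t-1}\Pi,\alpha)$.
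3. Between consecutive orbits, insert one *link* cell. It uses $t$ spare blocks that occur in no other cell, and a fixed tuple from $\Gamma$.
4. Number the cells $1,\dots,D$. Let $e_i$ be the polynomial of cell $i$, and $w_i$ its weight.
5. For $0\le i\le D$, define the *chain type* $x_i$ as follows.
   - If $i\ge1$ and cell $i$ has frequencies $\alpha$, put the pattern $\omega_{\alpha_r}$ on its $r$-th set, for each $r$.
   - If $i<D$ and cell $i+1$ has frequencies $\alpha'$, put $-\chi_{\alpha'_1},\chi_{\alpha'_2},\dots,\chi_{\alpha'_t}$ on its sets.
   - Put $1$ everywhere else. □

Step 1 involves $O(\log^{2t}k)$ placements, so there are enough spare blocks for Step 3. Consecutive cells within an orbit lie on a placement and its rotation. Hence consecutive cells always use disjoint sets, and Step 5 is well defined.

**Example 2** For $t=2$, an orbit consists of $(I_1\times J_1,I_2\times J_2)$ and $(I_1\times J_2,I_2\times J_1)$, and its cells alternate between the two. Each square of the first placement shares a row or a column with each square of the second. Thus no placement combines a square from each. □

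**Lemma 3** We have $|e_j|\le1$ on all types. Moreover, whenever the indices are defined,
$$e_j(x_i)=0\ \ (j<i),\qquad e_i(x_i)=2^{t-w_i}\le\tfrac1{16},\qquad e_{i+1}(x_i)=-1.$$

*Proof.* The bound on $|e_j|$ is immediate. The last two values follow from (2), orthogonality of characters, and $w_i\ge3t$.

Suppose that $j<i$ and $e_j(x_i)\ne0$. The frequencies of cell $j$ are nonzero, so $x_i$ is nonconstant on each set of cell $j$. Each of these sets therefore meets a set of cell $i$ or $i+1$. In particular, cell $j$ is not a link.

The board squares of cells $i$ and $i+1$ belong to one placement $\Pi$, or to two placements $\Pi$ and $\rho\Pi$. Their side is at most that of cell $j$. So each square of cell $j$ contains one of them. Choosing one in each, we obtain $t$ squares with distinct row intervals and distinct column intervals.

On $\Pi\cup\rho\Pi$, the relation of sharing a row or column interval is the cycle
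$$I_1\times J_1,\ I_1\times J_2,\ I_2\times J_2,\ \dots,\ I_t\times J_t,\ I_t\times J_1$$
of length $2t$. Its only independent sets of size $t$ are $\Pi$ and $\rho\Pi$. Thus the chosen squares form the placement of cell $i$ or of cell $i+1$. By maximality, this is also the placement of cell $j$.

If it is the placement of cell $i+1$, orthogonality forces $j=i+1$. If it is the placement of cell $i$, then by (2) each frequency of cell $j$ is a subset of the corresponding frequency of cell $i$. The order in Step 2 then gives $j\ge i$. Both cases contradict $j<i$. □

**Lemma 4** The equations $\sum_{i=0}^D\lambda_ie_j(x_i)=0$, for $1\le j\le D$, have a unique solution for each value of $\lambda_0$. The solution with $\lambda_0=1$ is positive and rational, and satisfies $\lambda_D\ge k^{tM/2}2^{-O(M)}$.

*Proof.* By Lemma 3, equation $j$ reads
$$2^{t-w_j}\lambda_j=\lambda_{j-1}-\sum_{i\le j-2}\lambda_ie_j(x_i).$$
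This gives existence, uniqueness and rationality.

Let $\lambda_0=1$. We show by induction that $\lambda_j>0$ and $\sum_{i<j}\lambda_i\le\lambda_j/2$. Both hold for $j=0$. If they hold up to $j-1$, then
$$\lambda_j\ge2^{w_j-t-1}\lambda_{j-1}\ge8\lambda_{j-1},$$
while $\sum_{i<j}\lambda_i\le\frac32\lambda_{j-1}$. This completes the induction and shows that
$$\log\lambda_D\ge\sum_{j=1}^D(w_j-t-1).$$

The links contribute positive terms. Consider a placement of side $\sigma$, and put $n=m+2\log\sigma$. It has $2^{tn}$ transversals. It also has $2^{tn}$ frequency tuples, whose average weight is $tn/2$. The restriction to $\Gamma$ removes an $O(m^2/b)$ fraction of the tuples, each of weight $O(\log k)$. So its cells contribute at least $2^{tn}(tn/2-O(1))$ to the sum. Since $n\ge\log k-2\log(h/\sigma)-O(1)$,
$$\log\lambda_D\ge\sum_{\sigma\ge h/\log k}P_\sigma\Big(\frac t2\log k-t\log\frac h\sigma-O(1)\Big).$$
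The sum of $(\sigma/h)(1+\log(h/\sigma))$ over the powers of two $\sigma\le h$ is bounded by a constant. Lemma 2 therefore gives $\log\lambda_D\ge\frac t2M\log k-O(M)$. □

From now on, $\lambda$ denotes the measure with $\lambda(x_i)=\lambda_i$ and $\lambda_0=1$. The chain types are distinct by Lemma 3.

### 4.4 Completing the Chain to a Fair Sample

**Definition 5** Let $\mathcal S$ be the family of nonempty sets $S$ of at most $t$ predicates such that $|S|\le3$, or $S$ has at most one member in each block. A measure $v$ is *fair* if $\langle v,x^S\rangle=0$ for all $S\in\mathcal S$. Let $E_{\rm fair}$ consist of the clauses
$$[\tfrac12,\tfrac12]\ A(X)\leftarrow\bigwedge_{A'\in S\setminus\{A\}}A'(X)\qquad(A\in S\in\mathcal S).$$
□

By (1), such a clause says that $\sum_{A\in U\subseteq S}\langle v,x^U\rangle=0$, where the sum is over $U$. The family $\mathcal S$ is closed under taking nonempty subsets. By induction on $|S|$, a measure therefore satisfies $E_{\rm fair}$ iff it is fair. For $t\le3$, this means exactly that the predicates are $t$-wise independent and each has proportion $1/2$.

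A *proper product* is a polynomial $\prod_{r=1}^t\hat x(B_r,\gamma_r)$ with distinct blocks $B_r$ and nonzero frequencies $\gamma_r$. It is a linear combination of monomials $x^S$ with $S\in\mathcal S$.

Let $\mathcal H$ consist of the link polynomials, together with the proper products that have frequencies in $\Gamma$ and one block in each square of a listed placement. By (3), $\mathcal H$ and $\{e_1,\dots,e_D\}$ have the same linear span.

**Definition 6** Let $Z$ be the set of types of the following three kinds:

i) at most $t-1$ blocks carry a nonconstant pattern;

ii) for some $\gamma$, every block carries $\pm1$ or $\pm\chi_\gamma$;

iii) exactly $t$ blocks $B_1,\dots,B_t$ are nonconstant, they carry patterns $\pm\chi_{\gamma_r}$, and $\prod_r\hat x(B_r,\gamma_r)\notin\mathcal H$.

Let $T=Z\cup\{x_0,\dots,x_D\}$. □

Every member of $\mathcal H$ vanishes on $Z$. For kind (ii), this is because its frequencies are nonzero and not all equal. Hence every $e_j$ vanishes on $Z$, and no chain type lies in $Z$.

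A fair measure $v$ satisfies $\langle v,e_j\rangle=0$ for all $j$. If it is supported on $T$, Lemma 4 gives $v(x_i)=v(x_0)\lambda_i$. We conclude:

> $(*)$ A fair integer measure on $T$ that is positive at some chain type has mass at least $\lambda_D$.

It remains to show that such a measure exists. We first show that the types of kinds (i) and (iii) occur in fair measures on $Z$.

**Lemma 5** For each type $z$ of kind (i) or (iii), there is a fair rational measure $\nu_z$ on $Z$ with $\nu_z(z)\ge1$ and $|\nu_z|\le2^{O(\sqrt k)}$.

*Proof.* Let $B_1,\dots,B_p$ be the nonconstant blocks of $z$, so $p\le t$. By Parseval's identity, $\pi_r(\gamma)=\hat z(B_r,\gamma)^2$ is a probability distribution. Take the sum of the following $p+1$ distributions on $Z$.

- The first starts from $z$ and translates the pattern on each $B_r$ by a uniformly random element of $\mathbb F_2^m$. This preserves the kind of $z$, since translation changes a character only by a sign.
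- For each $r\le p$, draw $\gamma$ from $\pi_r$. Put $1$ on $B_r$ and $\chi_\gamma$ on every other block. These types have kind (ii).

Under the first distribution, two positions $u,u'$ in $B_r$ have moment $\sum_\gamma\pi_r(\gamma)\chi_\gamma(u+u')$. Hence, under the sum, two positions $u,u'$ in any one block have moment
$$\sum_\gamma\pi(\gamma)\chi_\gamma(u+u'),\qquad\text{where }\pi=1_{\{0\}}+\pi_1+\dots+\pi_p.$$
For each $\gamma$, add mass $t+1-\pi(\gamma)\ge0$ at the type that has $\chi_\gamma$ on every block. For $u\ne u'$, the moment becomes $(t+1)\sum_\gamma\chi_\gamma(u+u')=0$.

Finally, multiply the blocks by independent uniform signs. This preserves $Z$ and the moments of pairs within a block. Every other set in $\mathcal S$ meets some block in an odd number of predicates, so its moment becomes zero.

The resulting measure is fair and has mass $(t+1)b$. It gives $z$ mass at least $b^{-t}2^{-k/b}$. Rescaling completes the proof. □

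**Lemma 6** There is a fair rational measure on $T$ that agrees with $\lambda$ on the chain types and has mass at most $2^{O(\sqrt k)}|\lambda|$.

*Proof.* For a proper product $\mu=\prod_r\hat x(B_r,\gamma_r)$, let $z_\mu$ be the type with $\chi_{\gamma_r}$ on $B_r$ and $1$ elsewhere. Call a type *elementary* if it has kind (i) or equals some $z_\mu$. Note that $\mu(z_\mu)=1$, and that $\mu$ vanishes at every other elementary type.

We first express evaluation at an arbitrary type $x$ through elementary types. For a set $U$ of blocks, let $x[U]$ agree with $x$ on $U$ and be $1$ elsewhere. For a multilinear polynomial $g$ of degree at most $t$, put
$$\Delta_Wg(x)=\sum_{U\subseteq W}(-1)^{|W\setminus U|}g(x[U]).$$
Expand $g$ in the variables $x_A-1$. Then $\Delta_Wg$ is the sum of the terms that involve exactly the blocks in $W$. Hence $g=\sum_{|W|\le t}\Delta_Wg$.

If $|W|<t$, all the types $x[U]$ have kind (i). If $|W|=t$, then $\Delta_Wg$ is linear in each vector $x_B-1$, where $x_B$ is the pattern on a block $B\in W$. We substitute the identity
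$$x_B-1=\sum_{\gamma\ne0}\hat x(B,\gamma)(\chi_\gamma-1)+\frac{1-x_B(0)}2\,\big((-1)-1\big).$$
This writes $\Delta_Wg(x)$ as a combination of $b^t$ values $\Delta_Wg(y)$, with rational coefficients of absolute value at most 1. Here each block of $W$ carries a character or the constant $-1$ in $y$, so every $y[U]$ is elementary. None of the coefficients depends on $g$, and in the whole expansion of $g(x)$ their absolute values sum to $O(k^t)$.

Summing over $\lambda$, we obtain a rational signed measure $\eta$ on elementary types such that
$$\langle\eta,g\rangle=\langle\lambda,g\rangle\quad(\deg g\le t),\qquad\sum_z|\eta(z)|=O(k^t)|\lambda|.$$
For $\mu\in\mathcal H$ we have $\eta(z_\mu)=\langle\lambda,\mu\rangle=0$, because $\mu$ is in the span of the $e_j$. Thus $\eta$ is supported on types of kinds (i) and (iii). By Lemma 5, the measure
$$\lambda-\eta+\sum_z|\eta(z)|\,\nu_z$$
is nonnegative and has all the required properties. □

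### 4.5 Programs with Contexts

We now restore the predicates left outside the blocks. In Definition 5, each of them is treated as a block by itself.

**Theorem 2** For fixed $t\ge2$ and all sufficiently large $k$, there is a context $C$ of polynomial length, without constants, such that $\langle C,E_{\rm fair}\rangle$ is consistent and all its models have size at least $k^{tM/2}2^{-O(M)}$.

*Proof.* Consider the cone of fair measures on $\{-1,1\}^k$ whose marginal on the original blocks is supported on $T$. It contains the product of the measure of Lemma 6 with the uniform distribution on the restored predicates. Hence some extreme ray has a marginal that is positive at a chain type.

Let $Y$ be the support of this ray. The cone is defined on its allowed types by nonnegativity and $|\mathcal S|$ rational equations. So the ray is rational, $|Y|\le|\mathcal S|+1$, and every fair measure supported on $Y$ lies on the ray.

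Order the predicates. Consider each sequence of literals $L_1,\dots,L_j$ on the first $j$ predicates that is not a prefix of a type in $Y$, although $L_1,\dots,L_{j-1}$ is. For each such sequence, put into $C$ the clause
$$\neg L_j(X)\leftarrow L_1(X)\wedge\dots\wedge L_{j-1}(X).$$
There are at most $k|Y|$ clauses, and they permit exactly the types in $Y$.

The measures of the models of $\langle C,E_{\rm fair}\rangle$ are therefore the nonzero integer points of the ray. Such points exist, and $(*)$ applies to their marginals. □

Theorems 1 and 2 together determine the worst case.

**Corollary 1** For fixed $t\ge2$, we have $size(k,t,q)=\big(\Theta(k^{t/2})\big)^{\binom kt}$, uniformly for $2\le q\le k$. □

A binary *orthogonal array* of strength $t$ is a nonempty finite multiset of rows in $\{-1,1\}^k$ in which any $t$ columns show all $2^t$ patterns equally often. It is *indecomposable* if its rows cannot be divided into two such arrays.

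**Corollary 2** For $t=2$ and $t=3$, the largest number of rows in an indecomposable binary orthogonal array with $k$ columns and strength $t$ is $\big(\Theta(k^{t/2})\big)^{\binom kt}$.

*Proof.* For these $t$, the arrays are exactly the nonzero fair integer measures. The smallest nonzero integer point on the ray in Theorem 2 is indecomposable, since both parts of a decomposition would lie on that ray. This gives the lower bound.

Conversely, by Carathéodory's theorem, any array $v$ is a combination $\sum\theta_iv_i$, with $\theta_i\ge0$, of at most $2^k$ integer measures given by Lemma 1. If some $\theta_i\ge1$, then $v-v_i$ is a fair integer measure, so $v=v_i$ or $v$ decomposes. An indecomposable array thus has at most $2^k\max_i|v_i|$ rows, and $2^k=2^{O(M)}$. □

### 4.6 Programs with Empty Contexts

The context in Theorem 2 may contain long clauses. For $t\ge3$ we can dispense with it, because the set $T$ has a short description.

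**Lemma 7** There is a formula $\psi$ in conjunctive normal form, with at most three literals per clause, over the predicates in blocks and $\sqrt k(\log k)^{O(1)}$ new predicates, which has the following properties. Its satisfying assignments project exactly onto $T$. In each of them, a designated new predicate $F$ is true iff the projection is a chain type.

*Proof.* Describe a type in $T$ by two bits per block and $O(\log k)$ further bits. The further bits state whether it is a chain type or of kind (i), (ii) or (iii), and give the following data.

- For a chain type $x_i$, they name cell $i$, or indicate that $i=0$.
- For kind (i), they name at most $t-1$ blocks, whose patterns are left free.
- For kind (ii), they give $\gamma$.
- For kind (iii), they give the $t$ blocks and their frequencies.

For types in $Z$, the two bits of a block give its sign and, in kind (ii), choose between $1$ and $\chi_\gamma$.

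Outside the free blocks, a described type uses at most $2t+1$ block patterns up to sign. For chain types, this holds because $\omega_{(\gamma,\delta)}$ restricts on each block to $\omega_\gamma$ or $-1$, and $\chi_{(\gamma,\delta)}$ restricts to $\pm\chi_\gamma$. From a description, a circuit can therefore compute:

- a validity bit, and the bit $F$;
- $2t+1$ *registers* of $b$ bits each, holding the patterns;
- for each block, register and sign, a *selector* bit saying that the block copies that register with that sign.

A free block has no selector switched on, and every other block has exactly one.

There are $O(\sqrt k)$ output bits, and each needs only $(\log k)^{O(1)}$ gates of fan-in two. Indeed, the $O(\log^{2t}k)$ placements and links can be wired in. Membership in $\Gamma$ and $\mathcal H$, and the values of $\chi$ and $\omega$, are then computable in time polynomial in $\log k$. So is the successor of a cell. The next frequency tuple is found bit by bit, since a prefix has an allowed completion iff it has one with at most one further zero.

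Introduce a predicate for each input and each gate. Express each gate by clauses of at most three literals, and assert the validity bit. Finally, add clauses saying that a selector and the value of a register bit determine the corresponding predicate of the block. These also have three literals. □

**Theorem 3** For fixed $t\ge3$ and all sufficiently large $k$, there is a consistent program with $k$ predicates, no constants, width $t$, polynomial length and empty context, in which every interval is $[\frac12,\frac12]$, and all of whose models have size at least $k^{tM/2}2^{-O(M)}$.

*Proof.* Carry out Sections 4.2–4.4 and Lemma 7 with $k-\lceil k^{2/3}\rceil$ in place of $k$. This changes the lower bound on $\log\lambda_D$ by only $O(Mk^{-1/3}\log k)$. Choose $p=O(\sqrt k)$ such that the chain types carry at least a $2^{-p}$ fraction of the measure in Lemma 6. The reserved predicates suffice for $\psi$ and for $p$ further predicates $F_1,\dots,F_p$. The program has three groups of clauses.

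1. It contains $E_{\rm fair}$ for the predicates in blocks.
2. It contains $[\frac12,\frac12]\ F_1(X)\leftarrow$, and $[\frac12,\frac12]\ F_{j+1}(X)\leftarrow F_j(X)$ for $1\le j<p$.
3. For each clause $L_1\vee\dots\vee L_n$ of $\psi\wedge(\neg F_p\vee F)$, where $n\le3$, it contains
$$[\tfrac12,\tfrac12]\ L_1(X)\leftarrow\neg L_1(X)\wedge\dots\wedge\neg L_n(X).$$

A clause in the third group holds iff no individual satisfies its body. Thus this group says exactly that every individual satisfies $\psi\wedge(\neg F_p\vee F)$.

In any model, the second group makes $F_p$ nonempty. The marginal on the blocks is then fair, supported on $T$, and positive at a chain type. The bound on the size follows from $(*)$.

To obtain a model, scale the measure of Lemma 6 to an integer measure whose mass is divisible by $2^p$. Extend the type of each individual to a satisfying assignment of $\psi$. Let $F_p$ consist of a $2^{-p}$ fraction of the individuals, chosen among those of chain type. Choose supersets $F_p\subseteq F_{p-1}\subseteq\dots\subseteq F_1$, doubling the size at each step. Unused predicates may be interpreted arbitrarily. □

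## 5 Related Work

The semantics and the constraints (1) are due to Ng and Subrahmanian [8], who give no bounds on model size. Peñaloza and Potyka [9] use the same reading of proportions in description logics. Bounding solutions by Cramer's rule is standard in probability logic; see Fagin, Halpern and Megiddo [6]. Lemma 1 adds to this a rank argument that controls the dependence on precision.

The use of characters, and of patterns with one very small leading Fourier coefficient, comes from Håstad's work on threshold gates [7] and its matrix form by Alon and Vũ [2]. Alon and Vũ deduced that the largest degree of an indecomposable regular multi-hypergraph on $k$ vertices is $k^{(1/2+o(1))k}$. This is the closest earlier result that we know, and it can be viewed as the analogue of Corollary 2 for strength one. Our construction obtains a factor of order $\sqrt M$ for each of $M=\binom kt$ equations, although all the equations are generated by just $k$ predicates.

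For threshold functions of fixed degree $t$, Podolskii proved weight lower bounds of the form $k^{\Omega(k^t)}$; see [10] for an account, and Babai, Hansen, Podolskii and Sun [3] for another proof. The exponent recorded in [10] is $(\frac12-o(1))(k/2t)^t$, whereas ours is asymptotic to $tk^t/(2\,t!)$. Those results concern signed coefficients. Here the solution must also be nonnegative and have prescribed marginals, which is the purpose of Section 4.4.

Without restrictions on the types, $t$-wise independent fair bits have sample spaces of size $O(k^{\lfloor t/2\rfloor})$ [1], and Example 1 is the classical case. Carlini and Pistone [5] study orthogonal arrays through the Hilbert basis of their cone. Sullivant [11] constructs contingency tables with exponential gaps between integer and real solutions, using marginals whose order grows with the number of variables. Our maximal placements follow the idea of a Whitney decomposition, and Lemma 7 uses Tseitin's encoding of circuits.

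## 6 Conclusions

For fixed width $t\ge2$ and denominators at most $k$, we have determined the worst-case size of the smallest model of a constant-free empirical program, up to the constant in the base. The probability $1/2$ alone attains it. In particular, a consistency test that restricts the counting variables of [8] must allow them $\frac t2\binom kt\log k-O(k^t)$ bits in order to remain complete for width $t$.

Our proofs leave three cases open: width two with an empty context, full $t$-wise independence for $t\ge4$, and the exact dependence on denominators much larger than $k$.
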